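# The Limits of Adaptive Seeding in Dynamic Social Networks with One-Hop Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Independent Cascade model of Tong, Wu, Tang and Du, seeds may fail and propagation probabilities are random. If only the probabilities at active nodes are disclosed, adaptive greedy seeding is a $(1-1/e)$-approximation. In this paper we study the one-hop rule stated in the definition of that model, under which the probability of an edge $(u,v)$ is disclosed once a neighbor of $u$ is active. Consider a directed network with $N$ nodes and budget $B$ in which every seeding succeeds with probability at least $q$. We first show that greedy is within a factor $O(q^{-1}(N/B)^{1/3}\log N)$ of the optimum. This is tight up to logarithmic factors for all $B\ge2$ and for $q$ down to about $(B/N)^{2/3}$. We then show that, for rational $a\in[0,2/3]$ and $q\ge N^{-a}$, with the budget part of the input, it is PSPACE-hard to approximate the optimum within $N^{1/3+a-\varepsilon}$. Thus, even when seeds never fail, one hop of observation moves the approximation threshold from a constant to $N^{1/3}$, and greedy attains the optimal exponent.

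## 1 Introduction

A viral marketing campaign gives a product to a few seed users and relies on their social ties to spread it. Choosing these users is the influence maximization problem, which Kempe *et al.* [1] formulated for the independent cascade (IC) model. When the campaign runs in stages, each seed can be chosen in the light of what the earlier ones achieved.

Tong *et al.* [2] study such campaigns in the Dynamic Independent Cascade (DIC) model, where a seeding may fail and each propagation probability is a random variable disclosed during the diffusion. They show that the best seeding pattern, $A^*$, places one seed at a time and waits for its cascade to end. They also give a $(1-1/e)$ guarantee for A-Greedy, the greedy strategy of that pattern.

Their paper describes the disclosure in two ways. In its Sec. 3, a strategy sees the probabilities on edges between active nodes and their neighbors. We call this the *narrow rule*. In its Sec. 2.1, where the model is defined, the probability of $(u,v)$ becomes known when a neighbor of $u$ is active. We call this the *one-hop rule*. It describes a company that can assess the friends of its customers before they become customers themselves.

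Under the narrow rule, edges between inactive nodes keep their prior distributions, so the disclosed probabilities say nothing about where to seed next. The $(1-1/e)$ guarantee holds there, and our lower bounds do not apply. Under the one-hop rule, a seed can be worth buying only for what it discloses. We ask how much of the guarantee survives in this case, for greedy or for any efficient strategy.

### 1.1 Related Work and Technique

Golovin and Krause [3] obtain the ratio $1-1/e$ for full-adoption feedback through adaptive submodularity, and Guo and Wu [4] treat seeds that may fail. Peng and Chen [5] and Tong and Wang [6] consider less informative feedback. The latter retract a remark of [2] about patterns that do not wait. In the IC model, de Azevedo and Hennebelle [7] show that adaptivity gains at most a factor $O(\log N/\log\log N)$.

The closest lower bounds known to us are due to Yadav *et al.* [8], for another model with uncertain edges. They prove that exact optimization is NP-hard. They also rule out an $N^{-1+\varepsilon}$ guarantee against a benchmark that knows the true network. Our lower bounds compare strategies that obey the same observation rule.

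Our upper bound rests on an exponential moment bound for cascade sizes. Sadeh *et al.* [9] bound the variance in terms of the number of rounds, and use a critical binary tree to show tightness. We need a bound that does not depend on the number of rounds. We obtain it from three known tools: reverse search [10], relative entropy along an exploration as used in percolation [11], [12], and the batched depletion argument of [7]. A purchasing game links them.

Our lower bounds use a critical branching process folded into a de Bruijn graph. The exponent $1/3$ is familiar from critical random graphs [13]. The idea that a partial view of a critical system says little comes from noise sensitivity [14]. Deriving hardness of stochastic optimization from interactive proofs follows Condon *et al.* [15].

### 1.2 Contribution

For directed DIC networks under the one-hop rule, we prove the following. Here $q$ is the smallest probability that a seeding succeeds, and $a\in[0,2/3]$ is a fixed rational.

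- A-Greedy loses a factor $O(q^{-1}(N/B)^{1/3}\log N)$ (Theorem 1). For all $B\ge2$ and $q$ down to about $(B/N)^{2/3}$, this is tight up to logarithmic factors (Theorem 2).
- For each fixed $B\ge4$ and $q\ge N^{-a}$, using even one seeding step fewer than $B$ can cost a factor $N^{1/3+a}/\mathrm{polylog}\,N$. So can seeding once per round without waiting (Theorem 3).
- For $q\ge N^{-a}$, approximation within $N^{1/3+a-\varepsilon}$ is PSPACE-hard, already for budgets $B\le N^\varepsilon$ (Theorem 4). This is our main result.

Sec. 2 fixes the model and Sec. 3 analyzes A-Greedy. Sec. 4 builds the worst-case network, and Sec. 5 derives the limits on patterns and on computation. Sec. 6 concludes.

## 2 Problem Setting

### 2.1 DIC Model

A DIC network is a directed graph on $N\ge2$ nodes. Each attempt to seed $u$ succeeds with probability $q_u$, and $q=\min_uq_u>0$. Each edge $e$ has a random probability $X_e$ with a known finite distribution, and is *live* with probability $X_e$. Different edges and seeding attempts are independent.

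A successful seed becomes active in the round after it is selected. Activity then crosses one live edge per round. A strategy sees the results of its seedings and the states of the edges that the diffusion has tried.

**Definition 1 (one-hop rule).** The value $X_{(u,v)}$ is *disclosed* once $u$ or a neighbor of $u$ is active. Until then it is *hidden*.

Our results hold whether "neighbor" means in-neighbor, out-neighbor or either. We write $\log$ for $\log_2$.

### 2.2 Adaptive Seeding Strategy

A strategy, possibly randomized, makes at most $B\le N$ seeding attempts in steps between rounds. We use two patterns from [2]. Pattern $A_0$ seeds one node in each of the first $B$ steps. Pattern $A^*$ seeds one node whenever the diffusion has stopped. A-Greedy follows $A^*$ and selects a node of largest conditional expected *gain*, the number of nodes that the seeding newly activates.

**Problem 1 (AIM).** Given a network and a budget, find a strategy of maximum *value*, the expected final number of active nodes.

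We denote the maximum by $OPT$. The *loss* of a strategy is $OPT$ divided by its value.

**Property 1.** Given the observations up to any moment, the hidden $X_e$ are independent and have their prior distributions. If the diffusion has stopped and $U$ is the inactive set, then no live edge enters $U$. The edges inside $U$ are then independently live, with probability $X_e$ if disclosed and $E[X_e]$ if hidden.

*Proof.* Each observation concerns one edge or one seeding attempt, chosen on the basis of earlier observations. Conditioning on it preserves the product form. No edge inside $U$ has been tried. ∎

**Property 2** (cf. [2, Lemma 1]). Every strategy can be simulated, with the same value, by one of pattern $A^*$. The seeds of a common step may be placed in any order.

*Proof.* Place the original seeds one at a time, waiting after each. If a seed is already active, skip it and toss a private coin for its success. The simulator's active set always contains the original one, so it can reconstruct the original observations. Both runs end with the set reachable from the successful seeds. ∎

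### 2.3 An Example

All our constructions use the following parts. An edge is *sure* if $X_e\equiv1$ and *null* if $X_e\equiv0$.

**Definition 2.** A *link* of bias $p$ from $x$ to $y$ is a path $x\to x'\to y$ through a private *relay* $x'$. The first edge is sure. The second has $X_e=1$ with probability $p$ and $X_e=0$ otherwise. This value is the *coin* of the link, and the link is *open* if the coin is 1. A node *watches* the link if null edges join it to $x'$ in both directions.

A coin is disclosed if its watcher is active. It is hidden while the watcher, $x$, $x'$ and $y$ are all inactive.

**Example 1.** Let $k\ge2$ nodes each have a link of bias $1/k$ to a node $t$, which has sure edges to $k$ leaves. One further node $s$ watches every link. Put $q_t=1/k$, all other $q_u=1$, and $B=2$.

The gain of $s$ is 1, so A-Greedy never selects it and has value at most 8. Seeding $s$ and then the tail of an open link has value at least $(1-1/e)k$.

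Thus the guarantee of [2] fails under the one-hop rule. Lemma 2 of [2] treats an optimal seed as fixed given greedy's observations, whereas here it depends on coins that greedy has not seen. The example relies on $t$ being hard to seed, and its optimal strategy is easy to find. Secs. 4 and 5 remove both features.

## 3 Greedy Algorithm

In this section we bound the loss of A-Greedy. We first raise all edge probabilities slightly, then analyze a game on the raised network, and finally use the value of that game to control cascades in the original network.

Until Theorem 1, fix an IC network with at most $N$ nodes, whose edges are independently live with probabilities $p_e$. Let $R(S)$ be the set reachable from $S$ along live edges, and put
$$\sigma(S)=E|R(S)|,\qquad \chi=\max_v\sigma(\{v\}).$$

### 3.1 Transformation

For $0<\theta\le1$, the *raised network* has probabilities $p_e^+=p_e+\theta p_e(1-p_e)$. Let $\sigma_U^+$ be the expected spread in its subnetwork induced by $U$, where nodes outside $U$ have spread zero.

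**Lemma 1.** For all $S\subseteq U$, we have $\sigma_U^+(S)\le2\chi|S|+2\theta^2N\chi$.

*Proof.* Passing to an induced subnetwork cannot increase $\chi$, so we may take $U$ to be the whole node set.

Fix a node $t$ and grow a set from $\{t\}$. While some unexamined edge enters the set from outside, examine it, and add its tail if it is live. The final set $I_t$ consists of the nodes that reach $t$. Exactly $|I_t|-1$ examined edges are live. Hence, in the original network,
$$E\sum_{e\text{ examined}}p_e\le E|I_t|.$$

Let $P$ and $P^+$ be the laws of the search transcript in the two networks. For $0<p_e<1$, the relative entropy of Bernoulli$(p_e)$ with respect to Bernoulli$(p_e^+)$ is at most
$$\frac{(p_e^+-p_e)^2}{p_e^+(1-p_e^+)}\le\frac{\theta^2p_e(1-p_e)}{1-\theta p_e}\le\theta^2p_e.$$
For $p_e\in\{0,1\}$ it is zero. The chain rule gives $\mathrm{KL}(P\|P^+)\le\theta^2E|I_t|$.

For any event $\mathcal E$ of the transcript,
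$$\big(\sqrt{P^+(\mathcal E)}-\sqrt{P(\mathcal E)}\big)^2\le\big\|\sqrt{P^+}-\sqrt P\big\|_2^2\le\mathrm{KL}(P\|P^+).$$
Therefore $P^+(I_t\cap S\neq\emptyset)\le2P(I_t\cap S\ne\emptyset)+2\theta^2E|I_t|$. Sum over $t$, and use $\sigma(S)\le\chi|S|$ and $\sum_tE|I_t|=\sum_v\sigma(\{v\})\le N\chi$. ∎

### 3.2 A Purchasing Game

A single node of the raised network may have spread far above $\chi$. We cap its marginal value by offering every node for sale at the price $\lambda=8\chi$.

A state of the game is a pair $(W,F)$, where $W$ is the set of owned nodes and $F$ is the set of tested edges. The player has three moves:

- buy a node, adding it to $W$ at cost $\lambda$;
- test an untested edge $e$ with tail in $W$, which adds its head to $W$ with probability $p_e^+$;
- stop and receive $|W|$.

Let $\Psi(W,F)$ be the optimal expected net payoff from $(W,F)$.

**Lemma 2.** $\Psi(\emptyset,\emptyset)\le4\theta^2N\chi(\log N+3)$.

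*Proof.* Draw the live edges of the raised network. Following the depletion idea of [7], start with the full node set $U_0$. Given $U_j$, choose $S_j\subseteq U_j$ to maximize $\sigma^+_{U_j}(S)-4\chi|S|$. Delete everything reachable from $S_j$ to obtain $U_{j+1}$. Only edges with deleted tails are exposed.

Comparison with the empty set gives $\sigma^+_{U_j}(S_j)\ge4\chi|S_j|$. Lemma 1 then yields
$$\sigma^+_{U_j}(S_j)\le4\theta^2N\chi.\tag{1}$$
For $v\in U_j$, the choice of $S_j$ also gives
$$E[\sigma^+_{U_{j+1}}(\{v\})\mid U_j]=\sigma^+_{U_j}(S_j\cup\{v\})-\sigma^+_{U_j}(S_j)\le4\chi.$$

Call $v$ *heavy* in $U_j$ if $\sigma^+_{U_j}(\{v\})>\lambda$. Deletion creates no heavy nodes. By Markov's inequality, a heavy node remains heavy with probability at most $1/2$. Stop at the first set $U$ with no heavy node. The expected number of batches is at most $\sum_{j\ge0}\min(1,N2^{-j})\le\log N+3$. By (1), the expected number of deleted nodes is at most the bound in the lemma.

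Now let an optimal player play on the same live edges. Condition on $U$ and on all edges not inside $U$. The edges inside $U$ remain independent with probabilities $p^+_e$. Let $\Xi$ be the expected spread of $W\cap U$ along the untested edges inside $U$. Initially $\Xi=0$, and always $\Xi\ge|W\cap U|$.

A test inside $U$ preserves $\Xi$ in expectation. Any other test leaves it unchanged, since no live edge enters $U$. A purchase raises it by at most $\lambda$, since no node is heavy. So the expected final size of $W\cap U$ is at most the expected cost. The expected net payoff is thus at most the expected number of deleted nodes. ∎

### 3.3 Approximation Ratio

**Lemma 3.** Let $\eta=\theta/\lambda$. In the original network, every set $S$ satisfies
$$E\,e^{\eta|R(S)|}\le\exp\big(\eta\Psi(\emptyset,\emptyset)+\eta\lambda|S|\big).$$

*Proof.* Start from $(S,\emptyset)$. While an untested edge leaves $W$, test it in the *original* network. Let $\Psi_i$ be the game value of the state after $i$ tests. The player could buy $S$, so $\Psi_0\le\Psi(\emptyset,\emptyset)+\lambda|S|$. The player could stop, so the last $\Psi_i$ is at least $|R(S)|$.

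Suppose that $e=(u,v)$ is tested next. Write $p=p_e$, let $\xi$ indicate that $e$ is live, and put
$$\psi=\Psi(W,F\cup\{e\}),\qquad\Delta=\Psi(W\cup\{v\},F\cup\{e\})-\psi.$$
We have $\Delta\ge0$, because a player who owns more can imitate one who owns less. We have $\Delta\le\lambda$, because $v$ can be bought. Testing $e$ is a legal move, so $\Psi_i\ge\psi+p_e^+\Delta$. Hence
$$\Psi_{i+1}-\Psi_i\le\Delta(\xi-p)-\theta\Delta p(1-p).$$
Since $\eta\Delta\le\theta\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$E\,e^{\eta\Delta(\xi-p)}\le e^{\eta^2\Delta^2p(1-p)}\le e^{\eta\theta\Delta p(1-p)}.$$
Thus $e^{\eta\Psi_i}$ is a supermartingale with a bounded number of steps, which proves the lemma. ∎

**Lemma 4.** With $\rho=30(N/B)^{1/3}\log N$, we have $E\max_{|S|\le B}|R(S)|\le\rho B\chi$.

*Proof.* There are at most $N^B$ nonempty sets of size at most $B$. By Jensen's inequality and Lemmas 2 and 3, the expectation is at most
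$$4\theta^2N\chi(\log N+3)+8\chi B+\frac{8\chi B\ln N}{\theta}.$$
Take $\theta=(B/N)^{1/3}$, so that $\theta^2N=B/\theta$. The sum is at most $(10\log N+20)\chi B/\theta\le\rho B\chi$. ∎

We now return to DIC networks.

**Theorem 1.** On every DIC network, the loss of A-Greedy is at most $31\,q^{-1}(N/B)^{1/3}\log N$.

*Proof.* Let $F_i$ be the expected number of active nodes after $i$ greedy seedings and their cascades. Given the observations at that time, the inactive set $U_i$ is an IC network by Property 1. Let $\chi_i$ be its largest single-node spread, or zero if $U_i$ is empty. The greedy choice gives $F_{i+1}-F_i\ge qE[\chi_i]$.

Run an optimal strategy on the same live edges. No live edge enters $U_i$. So every node that it activates in $U_i$ is reachable, inside $U_i$, from one of its at most $B$ seeds. Lemma 4 gives
$$OPT\le F_i+\rho BE[\chi_i]\le F_B+\frac{\rho B}{q}(F_{i+1}-F_i).$$
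Averaging over $0\le i<B$ yields $OPT\le(1+\rho/q)F_B$. ∎

The proof applies even if the optimal strategy knows all live edges in advance.

### 3.4 Implementation Issues

The proof loses only a constant factor if each greedy choice is within a constant factor of the best. Cascade sizes lie in $[1,N]$, so polynomially many simulations find such a choice with high probability. Hence a randomized polynomial-time strategy has loss $O(q^{-1}(N/B)^{1/3}\log N)$.

## 4 A Worst-Case Network

In this section we build a network, called the *vault*, whose coins are divided into $m$ classes. A strategy that sees all classes can find a very good seed. Missing even one class removes almost all of this advantage.

### 4.1 Construction

Let $L$ and $Q\le L^2$ be powers of two. Put
$$q=1/Q,\qquad h=4\log L,\qquad D=mh,\qquad T=D+L,$$
and assume $L\ge32D$. Note that $qL^2\ge1$.

For $0\le\ell\le T$, layer $\ell$ consists of the *sites* $(\ell,x)$ with $0\le x<w_\ell$. The widths are as follows.

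| Layers | Width $w_\ell$ |
|---|---|
| $0\le\ell<D$ | the power of two in $[16DL^3,32DL^3)$ |
| $D\le\ell<T$ | $16L^2$ |
| $\ell=T$ | $16L$ |

Each width divides the preceding one, and all of them divide $2^h=L^4$.

For $\ell<T$ and $b\in\{0,1\}$, there is a link from $(\ell,x)$ to $(\ell+1,(2x+b)\bmod w_{\ell+1})$. Its bias is $p_\ell=1/2$, except that $p_{D-1}=q/2$. Its *class* is $\lfloor\ell/h\rfloor\bmod m$. Each site of layer $T$ has sure edges to $L^2-1$ private leaves.

The sites $(0,x)$ with $x<QL$ are the *sources* and have $q_u=1$. All other vault nodes have $q_u=q$. The number $n_0$ of vault nodes satisfies
$$L^3\le n_0\le160D^2L^3\le L^5.$$
In particular, $\ln n_0\le D$ and $\log n_0\le2D$.

Outside the vault are $m$ *scouts*. Scout $j$ watches all links of class $j$. No other edges join the vault to the rest of the network.

### 4.2 Seeding with All Scouts

**Lemma 5.** The largest cascade from a source has expected size at least $L^3/96$.

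*Proof.* The *particles* of generation $\ell$ are the integers $0\le y<QL2^\ell$. Particle $y$ sits at $(\ell,y\bmod w_\ell)$. Its children $2y$ and $2y+1$ sit at the heads of that site's links.

All particles of generation 0 are alive. At each site, the smallest alive particle uses the two link coins to decide which of its children are alive. Any other alive particle there uses fresh coins of the same bias. The alive particles therefore form independent branching processes. The expected population $\nu_\ell$ is $QL$ for $\ell<D$ and $L$ for $\ell\ge D$.

Call an alive particle of generation $T$ *clean* if neither it nor any ancestor shares a site with another alive particle. Clean particles occupy distinct sites, each reachable from the particle's source. Let $Y$ be their number.

Condition on a given particle of generation $T$ being alive. Let $y$ be the particle of generation $\ell$ on its line of descent. Group the other particles $y'$ of that generation by the highest bit $g\ge0$ in which they differ from $y$. Group $g$ has $2^g$ members. At most $2^g/w_\ell$ of them share the site of $y$, and none does if $2^g<w_\ell$.

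If $g<\ell$, then $y'$ is alive with conditional probability at most $2^{-g-1}$. If $g\ge\ell$, it has a different source and is alive with probability $\nu_\ell/(QL2^\ell)$. So the expected number of other alive particles at the site of $y$ is at most $(\ell/2+\nu_\ell)/w_\ell$. Since $T\le2L$, these bounds sum to at most
$$D\cdot\frac{2L^3}{16DL^3}+L\cdot\frac{2L}{16L^2}+\frac{2L}{16L}=\frac38.$$
Hence $E[Y]\ge L/2$. Counting all particles of generation $T$ in the same way gives $E[Y^2]\le L(1+T/2+L)\le3L^2$.

Let $J$ be the number of sources with an alive descendant in generation $T$. A branching process with Binomial$(2,1/2)$ offspring survives $k$ generations with probability $s_k$, where $s_0=1$ and $s_{k+1}=s_k-s_k^2/4$. Thus $1/s_{k+1}\ge1/s_k+1/4$, and $s_L\le4/L$. Applying this to the particles of generation $D$ gives $E[J]\le4$.

Some source reaches at least $Y/J$ sites of layer $T$, where $0/0=0$. By Hölder's inequality,
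$$E[Y]^3\le E[Y/J]\,E[J]\,E[Y^2].$$
So $E[Y/J]\ge L/96$. Each site of layer $T$ accounts for $L^2$ nodes. ∎

### 4.3 Seeding with a Missing Scout

Fix a class $j$. Give each link $e$ a weight $\omega_e$, equal to its bias if it has class $j$ and to its coin otherwise. Define $\Pi_j(x)=L^2$ on layer $T$, and at earlier sites put
$$\Pi_j(x)=3+\sum_{\text{links }e\text{ from }x\text{ to }y}\omega_e\Pi_j(y).$$
The term 3 counts a site and its two relays. Let $\pi_{j,\ell}$ be the average of $\Pi_j$ over layer $\ell$.

Call layer $t$ a *$j$-checkpoint* if $t=T$, or if $t\equiv jh\pmod D$ and $t+h\le T$. In the second case, the next $h$ layers of links all have class $j$. The $2^h$ paths through them from $(t,x)$ end at the positions $b\bmod w_{t+h}$, $0\le b<2^h$, whatever $x$ is. Consequently,
$$\Pi_j(x)=\pi_{j,t}\quad\text{for every site }x\text{ of a }j\text{-checkpoint }t.\tag{2}$$

All sites of a layer have equally many incoming links. Therefore
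$$E[\pi_{j,\ell}\mid\text{coins of links leaving layers after }\ell]=3+2p_\ell\,\pi_{j,\ell+1}.\tag{3}$$
It follows that $E[\pi_{j,D}]=L^2+3L\le2L^2$, and that
$$E[\pi_{j,\ell}]\le3D+2qL^2\le5DqL^2\qquad(\ell<D).\tag{4}$$

By (3), the sequence $\pi_{j,T},\pi_{j,T-1},\dots,\pi_{j,D}$ is a nonnegative submartingale. Let $\pi_j^*$ be its maximum. Doob's inequality gives $\Pr[\pi_j^*\ge z]\le2L^2/z$, and integration gives
$$E[\min(\pi_j^*,n_0)]\le2L^2(1+\ln n_0)\le4DL^2.\tag{5}$$

Call a seeding *blind* if it selects a vault node while some scout is inactive.

**Lemma 6.** Consider a network with one vault and a strategy of pattern $A^*$. Let $Z_i$ be the gain of the $i$th seeding if that seeding is blind, and zero otherwise. Then $E[Z_i]=O(D^4qL^2)$.

*Proof.* We first show that cascades stay narrow over short distances. The number of sites reached from a site after $k$ layers is stochastically dominated by generation $k$ of the Binomial$(2,1/2)$ branching process. Put $\alpha_0=1/(3D)$. The generating function of that generation at $1+\alpha_0$ equals $1+\alpha_k$, where $\alpha_{k+1}=\alpha_k+\alpha_k^2/4$. Since $1/\alpha_{k+1}\ge1/\alpha_k-1/4$, we have $\alpha_k\le1$ for $k\le3D$.

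Let $K=24D^2$. By Markov's inequality, such a generation exceeds $K$ with probability at most $2\cdot2^{-K/(3D)}\le2n_0^{-4}$. So, except with probability $1/n_0$, no site reaches more than $K$ sites in any one of the next $3D$ layers. The exceptional event contributes at most 1 to $E[Z_i]$.

Now condition on the observations before a blind seeding and on the selected node. Let $j$ be the first class whose scout is inactive. A leaf has gain at most 1. For any other seed, let $x$ be the seed itself if it is a site, and the head of its link if it is a relay. The gain is at most one more than the number of inactive nodes reachable from $x$.

Let $\ell$ be the layer of $x$. If the seed is a source, put $t=jh$. Otherwise let $t$ be the first $j$-checkpoint with $t\ge\max(\ell,D)$. In both cases $t$ is a $j$-checkpoint and $\ell\le t\le\ell+3D$.

Condition further on all coins outside class $j$ and all coins of links leaving layers before $t$. These determine whether $x$ reaches at most $K$ sites in each layer up to $t$. If it does not, we are in the exceptional event. If it does, the sites before layer $t$ and their relays contribute at most $9DK$.

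A live path to an inactive node contains only inactive nodes, so its class-$j$ coins are hidden. By Property 1, a path of inactive nodes starting in layer $t$ is open with conditional probability equal to the product of its weights. Take a union bound over these paths and apply (2). The conditional expected contribution from layer $t$ onward is at most $K\pi_{j,t}$. It is also at most $n_0$.

A seed that is not a source succeeds with probability $q$, independently of the coins. Summing over the possible values of $j$, we obtain
$$E[Z_i]\le2+9DK+K\sum_{j=0}^{m-1}\Big(E[\pi_{j,jh}]+qE[\min(\pi_j^*,n_0)]\Big).$$
The lemma follows from (4), (5), $m\le D$ and $qL^2\ge1$. ∎

### 4.4 Tightness of the Greedy Ratio

**Theorem 2.** Let $B\ge2$, and let $L\ge2^{11}$ and $Q\le L^2$ be powers of two. There is a DIC network with $q=1/Q$ and $L^3\le N/B=O(L^3\log^2L)$ on which, under the one-hop rule, the loss of A-Greedy is
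$$\Omega\!\left(\frac{(N/B)^{1/3}}{q\log^{5/3}(N/B)}\right).$$
The implied constants are absolute.

*Proof.* Take $B$ vaults with $m=1$, sharing one scout with $q_u=1$. Here $D=4\log L$. Seed the scout and then the best source in each of $B-1$ vaults. By Lemma 5, $OPT\ge BL^3/192$.

Before each greedy seeding, some vault is untouched and its sources have gain at least 3. The scout has gain 1, so it never becomes active. Thus all coins on paths of inactive nodes are hidden, and the expected number of inactive nodes reached from a site $x$ is at most $\Pi_0(x)$.

Since $m=1$, the function $\Pi_0$ is deterministic and constant on each layer. By (4), a source has expected gain at most $5DqL^2$. By (3), any other vault node has expected gain at most $q(1+3T+L^2)\le2qL^2$. So the loss is at least $L/(960Dq)$, which gives the stated bound. ∎

## 5 Limits on General Strategies

A-Greedy fails above because it ignores an obvious scout. In this section we make the scouts difficult to activate within the budget.

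### 5.1 The Lock

Let $M$ be a prime in $[L^3,2L^3]$.

**Definition 3.** A *labeling game* has $r\ge1$ stages and $c\ge0$ clauses. Each stage is either *free*, with a label in $\{0,1\}$, or a *challenge*, with a label in $\mathbb F_M$. A clause is a disjunction of conditions, each concerning a single label.

- The game is *winnable* if each free label can be chosen from the earlier labels so that all clauses hold, whatever the challenge labels are.
- The game is *$d$-sound* if each challenge stage has a set of at most $d$ *bad* labels, determined by the earlier labels, and every labeling that satisfies all clauses uses a bad label.

Given such a game, we build a *lock* in which every node has $q_u=1$. It contains *keys* $k_0$ and $k_i,k_i'$ for $1\le i\le r$, and one node per clause. These $m=2r+1+c$ nodes are the scouts of one vault.

Stage $i$ has a *pool* $P_i$. It holds $M$ nodes for each label if the stage is free, and one node for each label if it is a challenge. Choose a power $\beta$ of $1/2$ with $4r\le\beta^2M<16r$. Each node of $P_i$ has:

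- links of bias $\beta$ to $k_i$ and to $k_i'$, both watched by $k_{i-1}$;
- a sure edge to every clause node that its label satisfies.

A pool node is *lucky* if both of its links are open. The budget is $B=r+2$. We have $B\le D$ and $L^3\le N\le200D^2L^3$, and hence
$$N\beta^2=O(D^3).\tag{6}$$

**Lemma 7.** If the game is winnable, then $OPT\ge L^3/192$.

*Proof.* A set of $M$ pool nodes contains no lucky node with probability at most $e^{-4r}$. So with probability at least $1-2re^{-4r}\ge1/2$, there is a lucky node in every challenge pool and for both labels of every free pool.

Seed $k_0$, which discloses the coins of $P_1$. At each stage $i$, seed a lucky node of $P_i$, using the winning label if the stage is free, and wait. This activates $k_i$ and $k_i'$ and discloses the next pool. On the event above, all scouts are active after $r+1$ seeds. Use the last seed on the best source. The vault is independent of the lock, so Lemma 5 applies. ∎

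Call a run *orderly* if its seeds are $k_0,u_1,\dots,u_r,v$ in this order, where each $u_i\in P_i$ is lucky, the labels satisfy all clauses, and $v$ lies in the vault.

**Lemma 8.** Every strategy of pattern $A^*$ has value at most
$$O(D^5qL^2)+N\Pr[\text{the run is orderly}].$$

*Proof.* A seed in the lock activates at most $m+3$ nodes. By Lemma 6, lock seedings and blind seedings together contribute $O(D^5qL^2)$.

Suppose that some vault seeding is not blind. All keys are then active, and no single seed activates keys with different indices. So the preceding seeds number exactly $r+1$, one for each index. The seed for index 0 is $k_0$. The seed for index $i\ge1$ activates both $k_i$ and $k_i'$, so it is a lucky node $u_i\in P_i$. All clause nodes are active, so these labels satisfy every clause.

If this run is not orderly, some $u_i$ was selected before the seed for index $i-1$. At that time $k_{i-1}$, $k_i$, $k_i'$, $u_i$ and the relays of $u_i$ were all inactive. Both coins of $u_i$ were therefore hidden. By Property 1, the probability that any seeding selects a lucky node whose two coins are hidden is at most $B\beta^2$. By (6), such runs contribute $O(D^4)$. ∎

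From now on, fix a rational $a\in[0,2/3]$ and let $Q$ be the largest power of two not exceeding $L^{3a}$. Then $q\ge N^{-a}$. Since $L^3\ge N/(200D^2)$ and $1/3+a\le1$,
$$\frac{L^3}{D^5qL^2}=\frac{LQ}{D^5}=\Omega\!\left(\frac{N^{1/3+a}}{D^7}\right).\tag{7}$$

### 5.2 Seeding Patterns

The lock shows how much the optimal pattern $A^*$ can be worth.

**Theorem 3.** Fix $B\ge4$ and a rational $a\in[0,2/3]$. Under the one-hop rule, there are arbitrarily large networks with $q\ge N^{-a}$ on which each of the following has loss $\Omega(N^{1/3+a}/\log^7N)$:

1. every strategy that always uses at most $B-1$ nonempty seeding steps;
2. every strategy of pattern $A_0$.

*Proof.* Use $r=B-2$ free stages and no clauses, and let $L$ grow. The game is winnable and $D=O(\log N)$. Simulate the given strategy by Property 2. By Lemmas 7 and 8 and Eqs. (6) and (7), it suffices to show that the simulation is orderly with probability at most $\beta^2$.

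For the first kind of strategy, give $k_0$ rank 0, the nodes of $P_i$ rank $i$, and all other nodes rank $r+1$. Place the seeds of each step in nonincreasing order of rank. An orderly run has $B$ seeds of strictly increasing rank. This is impossible, because two of them would come from the same step.

For pattern $A_0$, an orderly simulation skips no seed. So the original strategy selects $k_0$, $u_1$ and $u_2$ in its first three steps. At the third step, activity from $u_1$ has not yet reached $k_1$, and all coins of $P_2$ are hidden. Thus $u_2$ is lucky with probability $\beta^2$. ∎

### 5.3 Hardness of Approximation

We use the proof of IP = PSPACE by Shamir [16], in the form given by Shen [17]. For a closed quantified Boolean formula $\varphi$ of length $s$ and a prime $M$, it provides a protocol over $\mathbb F_M$ with $s^{O(1)}$ rounds. In each round, the prover sends a univariate polynomial of degree at most $d=s^{O(1)}$, and the verifier replies with a field element. Each round has an *honest* polynomial of degree at most $d$, determined by the earlier replies. Acceptance is decided from the transcript in time $(s\log M)^{O(1)}$. The protocol has two properties.

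- If $\varphi$ is true, the honest polynomials are accepted for every sequence of replies.
- If $\varphi$ is false, every accepted transcript has a round whose polynomial differs from the honest one but agrees with it at the reply.

**Lemma 9.** From $\varphi$ and $M$, one can construct in time $(s\log M)^{O(1)}$ a labeling game with $d\le r$. It is winnable if $\varphi$ is true and $d$-sound if $\varphi$ is false.

*Proof.* Follow the order of the protocol. Use a free stage for each bit of each coefficient sent by the prover, and a challenge stage for each reply. This gives $r\ge d$.

Take a Boolean circuit for the acceptance test that also rejects malformed messages, and append one free stage per gate. Add the usual clauses stating that every gate is correct and the output is 1. Each literal concerns one bit of one label.

If $\varphi$ is true, the honest messages and correct gate values win. If $\varphi$ is false, call a reply bad when the polynomial just sent differs from the honest one but agrees with it there. After a malformed message, call no reply bad. Each stage has at most $d$ bad replies, and every labeling that satisfies all clauses uses one. ∎

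**Lemma 10.** If the game is $d$-sound and $d\le r$, then $OPT=O(D^5qL^2)$.

*Proof.* By Property 2, we may consider a strategy of pattern $A^*$. Fix a challenge stage $i$. Suppose that the first $i$ seeds lie in $\{k_0\},P_1,\dots,P_{i-1}$, respectively. Consider the moment when the last of them has been selected but is not yet active.

The bad labels of stage $i$ are now determined, while all coins of $P_i$ are hidden. So the probability that some node of $P_i$ with a bad label is lucky is at most $d\beta^2$.

An orderly run needs this event at some stage, so it has probability at most $rd\beta^2$. By (6), $Nrd\beta^2=O(D^5)$. Lemma 8 completes the proof. ∎

These lemmas give our main result.

**Theorem 4.** Fix a rational $a\in[0,2/3]$ and $0<\varepsilon<1/3$. Under the one-hop rule, it is PSPACE-hard to approximate $OPT$ within a factor $N^{1/3+a-\varepsilon}$ on directed DIC networks with $q\ge N^{-a}$. This holds even if $B\le N^\varepsilon$ and every $X_e$ takes values in $\{0,1\}$. Unless PSPACE = BPP, no randomized polynomial-time strategy has loss at most $N^{1/3+a-\varepsilon}$ on all such networks.

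*Proof.* Given $\varphi$ of length $s$, let $L$ be the least power of two that is at least $s^\kappa$, for a constant $\kappa$. Find the prime $M$ by trial division. Build the lock and vault for the game of Lemma 9.

We have $D\le(s\log L)^{O(1)}$, with an exponent independent of $\kappa$. Choose $\kappa$ so that $D\le L^{\varepsilon/3}$ for all large $s$. Then $L\ge32D$, $B\le N^\varepsilon$ and $D^7\le N^{7\varepsilon/9}$. The construction takes time polynomial in $s$.

If $\varphi$ is false, Lemma 10 gives $OPT\le\tau$, where $\tau=CD^5qL^2$ for an absolute constant $C\ge1$. If $\varphi$ is true, Lemma 7 and (7) give $OPT\ge2N^{1/3+a-\varepsilon}\tau$ for all large $s$. This proves the hardness of approximating $OPT$.

A strategy with the stated loss would have value at most $\tau$ in the first case and at least $2\tau$ in the second. Its outcomes lie in $[0,N]$, and $\tau\ge1$. Polynomially many simulations would therefore decide $\varphi$ with bounded error. ∎

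**Corollary 1.** Assume PSPACE ≠ BPP and fix a rational $a\in[0,2/3]$. Consider AIM under the one-hop rule, with $q\ge N^{-a}$ and the budget part of the input. The infimum of the exponents $\gamma$ for which a randomized polynomial-time strategy has loss $O(N^\gamma)$ is exactly $1/3+a$. When seeds never fail, it is $1/3$.

*Proof.* Combine Theorem 1 and Sec. 3.4 with Theorem 4. ∎

## 6 Conclusion and Future Work

We have determined the approximation exponent of adaptive influence maximization in the DIC model under the one-hop rule. The $(1-1/e)$ guarantee does not extend to this rule, and unless PSPACE = BPP no efficient strategy can restore a constant ratio. A-Greedy nevertheless has the optimal worst-case exponent. The pattern $A^*$ remains optimal, and its advantage over other patterns can be polynomial.

Several questions remain. Our hardness instances have small budgets, so we do not know whether the factor $(N/B)^{1/3}$, which is tight for A-Greedy, also limits every efficient strategy when $B$ is large. The lock depends on the exact budget, and we have no corresponding hardness for strategies given extra seeds. Finally, our networks are directed and their random probabilities take only the values 0 and 1. Symmetric networks, or probabilities that vary only slightly, may admit better ratios.
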